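# A sharp noise threshold for progression trees with bounded edge probabilities, and the limits of probability raising

Claude

*Autonomous unpublished manuscript*

## Abstract

The CAPRESE algorithm reconstructs a cancer progression tree by scoring pairs of events with a shrunken measure of probability raising. We determine how far its sample size can be improved. We consider trees on $n$ events whose edge probabilities lie in a fixed interval $[\theta,1-\theta]$ and whose events have probability at least $p=\theta^d$. Observation errors are independent, with fixed false positive and false negative rates that are nonzero, common to all events, and of sum less than one.

For $n\ge d^2$, the worst-case sample size for exact recovery is of order $p^{-a}d^{\kappa}\log n$, with explicit $a\in[1,2)$ and $\kappa\in\{0,\frac12,\frac32\}$. Noise costs only a constant factor if and only if a Kullback–Leibler divergence of the error channel exceeds $\log(1/\theta)$. A polynomial-time algorithm attains this rate without knowing the error rates.

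In contrast, when $\log n=o(d)$, every algorithm based on pairwise frequencies needs $p^{-2+o(1)}$ samples. CAPRESE needs $\Omega(p^{-4})$ samples for every choice of its shrinkage coefficient, and so do oncotrees and the Chow–Liu algorithm.

## Introduction

Tumors acquire genetic alterations in stages, and early alterations make later ones possible. A cohort of patients, each observed once, holds ample evidence about the first stages and little about the last. Observation errors widen this gap. If an alteration is much rarer than a false positive, almost every report of it is wrong.

Desper *et al.* [2] introduced *oncotrees* to infer the order of alterations from such data, and gave a sufficient sample size in the absence of errors. Szabo and Boucher [3] extended the analysis to false positives and negatives. Olde Loohuis *et al.* [1] then proposed CAPRESE, whose score combines Suppes's probability raising with a correction factor. They state that it converges to the true tree when the false positive rate is small compared with the square root of the least event probability [1, Corollary 1], and they assess finite samples by simulation. They also suggest improving the method through other correction factors and an analytic choice of the shrinkage coefficient.

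General tree-structured models have been learned from noisy data by the Chow–Liu algorithm [4,5] and by correlation and distance methods [6,7]. In particular, Chow–Liu is essentially rate-optimal when difficulty is measured by a gap between mutual informations [5]. All these procedures, like oncotrees and CAPRESE, choose the tree from marginal and pairwise frequencies. Likelihood methods with hidden genotypes [8,9] use whole samples, but we know of no sample size guarantees for them.

In this paper we study trees whose edge probabilities are bounded away from 0 and 1, as they are in the simulations of [1]. In such a tree a rare event has many ancestors, and all of them are present whenever it is. Their readings can therefore tell a true report of the event from a false one. If edge probabilities are at least $\theta$, each level lowers the log-probability of an event by at most $\log(1/\theta)$ and supplies one more reading as evidence. We show that the balance between these two effects gives a sharp threshold.

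For fixed uniform error rates, and with $p$ a lower bound on event probabilities, we find three exponents for exact recovery in the worst case:

1. Among all algorithms, the optimal exponent of $1/p$ is an explicit $a\in[1,2)$. It equals 1 below the noise threshold (Theorem 1 and Corollary 1).
2. Among algorithms that see only co-occurrence counts of a fixed order $k\ge2$, it is 2, provided $n=p^{-o(1)}$ (Theorem 2).
3. Among algorithms that prefer an earlier and stronger probability raiser, it is 4 (Theorem 3).

On these trees, therefore, our algorithm improves polynomially on all the pairwise methods above, at every fixed noise level.

Several ingredients come from other fields. The weight we give to a sample is a form of Shiryaev's change-point statistic [10]. That estimating hidden states can produce a phase transition in sample size is known in phylogenetics from Mossel [11]. Exponents of the same form as $a$ occur in sparse mixture detection [12–14]. The five regimes of Corollary 1 are those of branching processes in a random environment [15–17]. Our contribution is to show that the survival probability of such a process governs tree reconstruction, and to prove the two separations.

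## Methods

### Problem setting

We use the model of [1–3]. A tree has a set $G$ of $n$ events and a root $\diamond$. The root is always present and is an ancestor of every event. No event is its own ancestor.

**Definition 1 (Noisy tree model).** The edge entering an event $v$ carries an independent coin with success probability $\theta_v$. Let $X_v=1$ if all coins on the path from $\diamond$ to $v$ succeed, and $X_v=0$ otherwise. Write $p_v=\mathcal P(X_v=1)$. Given $X$, the *readings* $Y_v\in\{0,1\}$ are independent with laws $Q_{X_v}$, where
$$Q_0(1)=\epsilon_+,\qquad Q_1(0)=\epsilon_-.$$
A dataset consists of $s$ independent copies of $Y$.

Throughout, we fix $\theta\in(0,\frac12]$ and $\epsilon_+,\epsilon_->0$ with $\eta:=1-\epsilon_+-\epsilon_->0$. We put $q=\min(\epsilon_+,\epsilon_-)$, so that every $Q_i(j)\ge q$. The positive constants $c,C$, and those implicit in $O(\cdot)$, $\Omega(\cdot)$ and $\asymp$, depend only on $\theta,\epsilon_+,\epsilon_-$. We assume $n\ge d\ge3$ and $0<\delta\le\frac1{20}$. Logarithms are natural.

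**Definition 2 (Optimal sample size).** Let $p=\theta^d$. The class $\mathcal T(n,d)$ consists of the trees on $n$ events with
$$\theta\le\theta_v\le1-\theta\quad\text{and}\quad p_v\ge p\qquad\text{for all }v\in G.$$
Let $s^*(n,d,\delta)$ be the least $s$ for which some algorithm recovers the edge set of each tree in this class with probability at least $1-\delta$. The algorithm may know $\theta$, $d$ and the error rates.

The class contains every tree of depth at most $d$ with edge probabilities in $[\theta,1-\theta]$. The generator of [1] corresponds to $\theta=0.05$.

### Two families of algorithms

Write $f_v=\mathbb E Y_v=\epsilon_++\eta p_v$ and $\Gamma_{xv}=\operatorname{Cov}(Y_x,Y_v)$. Hats denote empirical values, and $\hat{\mathcal P}$ is the empirical law of the readings.

**Definition 3 (Order).** An algorithm has *order $k$* if it sees the data only through the number of samples in which all events of $F$ are read as present, for each $F\subseteq G$ with $|F|\le k$.

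**Definition 4 (Monotonicity).** An event $g$ *dominates* $u$ as a cause of $v$ if
$$\hat f_g>\hat f_u\qquad\text{and}\qquad\hat{\mathcal P}(v\mid g)>\hat{\mathcal P}(v\mid u)>\hat{\mathcal P}(v\mid\bar u)>\hat{\mathcal P}(v\mid\bar g).$$
An algorithm is *monotone* if it never outputs a path $g\to u\to v$ in which $g$ dominates $u$ as a cause of $v$.

A dominating event appears to be earlier, and it is the better probability raiser both when present and when absent. Recall that CAPRESE ranks the candidate parents $x$ of $v$ by
$$m_{x\to v}=(1-\lambda)\frac{\hat{\mathcal P}(v\mid x)-\hat{\mathcal P}(v\mid\bar x)}{\hat{\mathcal P}(v\mid x)+\hat{\mathcal P}(v\mid\bar x)}+\lambda\,\frac{\hat{\mathcal P}(v\mid x)-\hat f_v}{\hat{\mathcal P}(v\mid x)+\hat f_v}.\tag{1}$$
A filter then reattaches some events to $\diamond$.

**Proposition 1 (Monotone algorithms).** *CAPRESE is monotone for every such filter and every $\lambda\in[0,1]$, even if $\lambda$ is chosen from the data separately for each $v$. So are oncotrees and the Chow–Liu algorithm with any rooting.*

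## Results

### Weighting samples by ancestral evidence

We first quantify the evidence that a path gives about its last event.

**Definition 5 (Ancestral weight).** For $y\in\{0,1\}^h$ put
$$W_h(y)=\Bigg(\sum_{j=0}^{h}\theta^{-j}\prod_{i=1}^{j}\frac{Q_0(y_i)}{Q_1(y_i)}\Bigg)^{-1},\qquad\sigma_h=\mathbb E_{y\sim Q_1^{\otimes h}}W_h(y).$$
The *weight* of a node $g$ is $W^g=W_h(y)$, where $h=\min(\operatorname{depth}(g),d)$ and $y_1,\dots,y_h$ are the readings of $g$, its parent, and so on upwards. In particular $W^\diamond=1$.

Weights lie in $(0,1]$, and $\sigma_h$ decreases with $h$. The weight treats every edge as if its probability were $\theta$. The next proposition controls it for every tree in the class, so the edge probabilities need not be estimated.

**Proposition 2 (Moments of the weight).** *For every tree in $\mathcal T(n,d)$ and every node $g$, with $h$ as above,*
$$\mathbb E W^g\le p_g,\qquad\mathbb E(W^g)^2\le p_g\sigma_h=\mathbb E[W^gX_g].$$

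Algorithm 1, given in Appendix A, estimates the error rates from frequent events. It then grows the tree downwards, using the paths already found to weight the samples.

The hard examples are simple. Let $T$ contain the path
$$\diamond\to g_1\to\cdots\to g_{d-2}=g\to u\to v,\tag{2}$$
with all other events attached to $\diamond$ and all edge probabilities equal to $\theta$. Let $T'$ be the same tree with $u$ and $v$ exchanged. Both lie in $\mathcal T(n,d)$.

**Theorem 1 (Optimal sample size).**

*(i) The optimal sample size satisfies*
$$s^*(n,d,\delta)\ge c\,\frac{\log(n/(d\delta))}{p\,\sigma_d}.$$

*(ii) Given only $\theta,d,\delta$ and the data, Algorithm 1 uses $O(n^3s)$ arithmetic operations. It recovers each tree in $\mathcal T(n,d)$ with probability at least $1-\delta$ whenever*
$$s\ge C\,\frac{\log(n/\delta)}{p\,\sigma_d}.$$

The two bounds match for $n\ge d^2$. All proofs are in the Supplementary Materials.

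### The noise threshold

Put $\ell=\log(1/\theta)$ and
$$\Phi(t)=\log\left[\frac{(1-\epsilon_-)^{1+t}}{\epsilon_+^{\,t}}+\frac{\epsilon_-^{1+t}}{(1-\epsilon_+)^t}\right].$$
This function is strictly convex and $\Phi(0)=0$. Let $D_1=\Phi'(1)$ and
$$D_0=\Phi'(0)=\mathrm{KL}(Q_1\|Q_0)=(1-\epsilon_-)\log\frac{1-\epsilon_-}{\epsilon_+}+\epsilon_-\log\frac{\epsilon_-}{1-\epsilon_+},$$
so that $0<D_0<D_1$.

**Corollary 1 (Noise threshold).** *For $n\ge d^2$,*
$$s^*(n,d,\delta)\asymp p^{-a}d^{\kappa}\log(n/\delta),\qquad a=1+\max_{0\le t\le1}\left(t-\frac{\Phi(t)}{\ell}\right)<2,$$
*with the following regimes.*

| Regime | $a$ | $\kappa$ |
|---|---|---|
| $\ell<D_0$ | $1$ | $0$ |
| $\ell=D_0$ | $1$ | $1/2$ |
| $D_0<\ell<D_1$ | in $(1,2)$ | $3/2$ |
| $\ell=D_1$ | $2-\Phi(1)/\ell$ | $1/2$ |
| $\ell>D_1$ | $2-\Phi(1)/\ell$ | $0$ |

*Without noise the optimal sample size is of order $p^{-1}\log(n/\delta)$. Hence, as $d\to\infty$, noise costs a bounded factor if and only if $\mathrm{KL}(Q_1\|Q_0)>\log(1/\theta)$.*

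The threshold does not involve $p$. Below it, events far rarer than a false positive can be placed at the noise-free rate. In the setting of [1], where $\theta=0.05$ and $\epsilon_\pm=\nu/2$, the threshold is $\nu\approx0.075$. Table 1 gives some values of $a$.

### Performance of algorithms based on co-occurrence counts

The gain from ancestors is lost once the data are reduced to low-order frequencies, however those frequencies are then processed.

**Theorem 2 (Low-order counts).** *An algorithm of order $k$ that recovers each of $T$ and $T'$ with probability at least $3/4$ must have*
$$s\log(s+2)\ge\frac{\theta^4}{4}\left(\frac{q^2}{4n^3}\right)^{k}p^{-2},$$
*even if it knows the error rates. In particular, $s\ge p^{-2+o(1)}$ when $k\log n=o(d)$. Conversely, an algorithm of order 2 recovers each tree in $\mathcal T(n,d)$ with probability at least $1-\delta$ from $Cp^{-2}\log(n/\delta)$ samples.*

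### Performance of CAPRESE and other monotone algorithms

Ranking candidates by probability raising loses a further square. In $T$, the event $v$ has covariance of order $p$ with both its parent and its grandparent, but the two covariances differ only by order $p^2$.

**Theorem 3 (Limit of probability raising).** *Let $d,s\to\infty$ with $sp^4\to0$. Every monotone algorithm fails on $T$ with probability at least $\frac1{16}-o(1)$, and at least $\frac12-o(1)$ if also $sp^2\to\infty$.*

*Consequently, a monotone algorithm with error probability at most $\frac1{20}$ on $\mathcal T(n,d)$ needs $s\ge cp^{-4}$. Conversely, some monotone algorithm has error probability at most $\delta$ on this class with $Cp^{-4}\log(n/\delta)$ samples.*

For fixed noise and small $p$, these trees lie outside the range in which [1, Corollary 1] asserts convergence. Theorem 3 shows that any extension to this range by a new filter or shrinkage coefficient needs $\Omega(p^{-4})$ samples. The same holds for any correction factor that keeps the algorithm monotone.

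## Discussion

For trees with bounded edge probabilities and fixed uniform noise, we have found the optimal exponents $a$, 2 and 4 for unrestricted, pairwise and monotone reconstruction. They can be read as limits on depth. For fixed $\delta$ and $n$ polynomial in $d$, the best algorithms of the three kinds reach values of $d$ asymptotic to
$$\frac{\log s}{a\ell},\qquad\frac{\log s}{2\ell},\qquad\frac{\log s}{4\ell}.$$
Below the noise threshold, ancestral weighting thus reaches four times as deep as any monotone method.

The lower bound on edge probabilities is essential. Without it, we could take $\diamond\to u\to v$ with $p_u=2p$ and $p_v=p$. Exchanging $u$ and $v$ changes the probability of each of the four outcomes by at most $p$, and each has probability at least $q^2$. The divergence is then $O(p^2)$, so every algorithm needs $\Omega(p^{-2})$ samples.

Our results concern exact recovery in the worst case, and the constants are not optimized. They do not conflict with the good average performance on small trees reported in [1]. It remains open to find the corresponding rates for random trees, for event-specific error rates, and for models with conjunctive parents.

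## A. Algorithms and tables

**The covariance rule.** Given $s$ samples, set
$$r=3\sqrt{\frac{\log(4n^2/\delta)}{2s}},\qquad\tau=\frac{3\sqrt r}{\theta}.$$
For each event $v$, maximize $\hat\Gamma_{xv}$ over the events $x$ with $\hat f_x>\hat f_v$. If there is a maximizer $x$ with $\hat\Gamma_{xv}\ge\tau$, *keep* one such edge $x\to v$. Otherwise attach $v$ to $\diamond$.

**Algorithm 1: reconstruction with ancestral weights.**

1. Run the covariance rule on the first half of the samples. If its output has no path $x\to y\to z$ of three events, return that output.
2. Choose such a path with $\hat f_z$ largest. From the first half, compute
$$\hat\epsilon_+=\hat f_z-\frac{\hat\Gamma_{yz}-\hat\Gamma_{xz}}{\hat f_x-\hat f_y},\qquad\hat\epsilon_-=1-\hat f_x-\frac{\hat\Gamma_{xy}-\hat\Gamma_{xz}}{\hat f_y-\hat f_z}.$$
Unless both are positive with sum less than 1, return an arbitrary tree.
3. Put $Z_v=(Y_v-\hat\epsilon_+)/(1-\hat\epsilon_+-\hat\epsilon_-)$ and $Z_\diamond=1$. Let $\langle\cdot\rangle$ denote the average over the second half. Starting from $\diamond$, apply steps 4 and 5 once to each attached node $u$.
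4. Let $V_u$ be the weight of the *parent* of $u$, computed with $\hat\epsilon_\pm$ along the reconstructed path, and let $V_\diamond=1$. Let $O_u$ be the set of events off the path from $\diamond$ to $u$. For $v\in O_u$ and $x\in O_u\cup\{u\}$ with $x\ne v$, compute
$$\hat\mu_u=\langle V_uZ_u\rangle,\qquad\hat A(v)=\langle V_uZ_v\rangle,\qquad\hat B(v,x)=\langle V_uZ_v(1-Z_x)\rangle.$$
5. Attach to $u$ every unattached $v$ such that
$$\hat A(v)\ge\tfrac34\theta\hat\mu_u,\qquad\hat B(v,u)\le\tfrac14\theta^2\hat\mu_u,\qquad\hat B(v,x)>\tfrac14\theta^2\hat\mu_u\ \text{ for all }x\in O_u\setminus\{v\}.$$
6. When all attached nodes have been processed, attach any remaining events to $\diamond$.

**Table 1: The optimal exponent for $\theta=0.05$ and $\epsilon_\pm=\nu/2$.**

| $\nu$ | 0.05 | 0.10 | 0.15 | 0.20 | 0.30 |
|---|---|---|---|---|---|
| $a$ | 1 | 1.03 | 1.19 | 1.30 | 1.47 |

## B. Supplementary Materials

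### Proofs

Besides the inequalities of Hoeffding and Bernstein, we use three standard relations between divergences [18, Section 2.4]:
$$\mathrm{KL}\le\chi^2,\qquad\mathrm{TV}\le\sqrt{\mathrm{KL}/2},\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathrm{KL}}.\tag{3}$$

#### Proof of Proposition 1 (Monotone algorithms)

Suppose $g$ dominates $u$ as a cause of $v$. Both fractions in (1) are larger for $g$, and $g$ is a prima facie cause of $v$ whenever $u$ is. So CAPRESE does not select $u\to v$, and its filter adds only edges from $\diamond$.

The oncotree weight of $x\to v$ is
$$\log\left[\frac{\hat f_x}{\hat f_x+\hat f_v}\cdot\frac{\hat{\mathcal P}(v\mid x)}{\hat f_v}\right],$$
which is larger for $g$. The Chow–Liu weight is the binary entropy of $\hat f_v$ minus the mean binary entropy of $\hat{\mathcal P}(v\mid Y_x)$. This last variable has mean $\hat f_v$, and its two values for $x=g$ strictly enclose those for $x=u$. By strict concavity the weight is again larger for $g$. In either case, a tree containing $g\to u\to v$ is improved by replacing $u\to v$ with $g\to v$. ∎

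#### Proof of Proposition 2 (Moments of the weight)

The case $g=\diamond$ is trivial. Otherwise, among the $h$ events read upwards from $g$, the absent ones form an initial segment. Let $J$ be its length.

We claim that $\mathcal P(J=j)\le p_g\theta^{-j}$. For $j<h$, the event $j$ steps above $g$ must be present, and its probability is at most $p_g\theta^{-j}$. For $j=h$, the choice of $h$ gives $p_g\ge\theta^h$, so the bound is at least 1.

Given $J=j$, the first $j$ readings have law $Q_0$ and the rest have law $Q_1$. Therefore
$$\mathcal P(y)=Q_1^{\otimes h}(y)\sum_{j=0}^h\mathcal P(J=j)\prod_{i\le j}\frac{Q_0(y_i)}{Q_1(y_i)}\le\frac{p_g\,Q_1^{\otimes h}(y)}{W_h(y)}.\tag{4}$$
Multiplying by $W_h$ or $W_h^2$ and summing gives the two inequalities. The equality holds because the readings have law $Q_1^{\otimes h}$ given $X_g=1$. ∎

#### Proof of Theorem 1(i) (Lower bound)

Let $P$ and $P'$ be the laws of the readings of the events in (2) under $T$ and $T'$. Put $h=d-2$. Let $y$ list the readings of $g_h,\dots,g_1$, and $z$ those of $u,v$.

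The vector $y$ has the same law in both trees. Here $\mathcal P(J=j)\ge(1-\theta)\theta^{h-j}$ for every $j$, so the equality in (4) gives
$$P(y)\ge\frac{\theta^hQ_1^{\otimes h}(y)}{2W_h(y)}.$$
The two models differ only when $X_g=1$. If $R,R'$ are the laws of $z$ in that case, then
$$P(y,z)-P'(y,z)=\theta^hQ_1^{\otimes h}(y)\,[R(z)-R'(z)].$$
Also $P'(y,z)\ge q^2P(y)$ and $\sum_z(R(z)-R'(z))^2\le2$. Hence
$$K:=\mathrm{KL}(P\|P')\le\sum_{y,z}\frac{(P(y,z)-P'(y,z))^2}{P'(y,z)}\le\frac{4\theta^h\sigma_h}{q^2}\le Cp\sigma_d.$$
In the last step, $\sigma_{d-2}\le C\sigma_d$ because consecutive terms of the sum defining $W_d$ have bounded ratio.

Now take $L=\lfloor n/d\rfloor$ disjoint copies of (2), and attach the remaining events to $\diamond$ with probability $\theta$. In each copy, order the last two events by an independent fair bit. By (3), every guess of one bit errs with probability at least $\frac14e^{-sK}$. The copies are independent, so the optimal probability of guessing all bits is the product of the individual optima. Thus
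$$1-\delta\le\left(1-\tfrac14e^{-sK}\right)^L\le\exp\left(-\tfrac L4e^{-sK}\right).$$
Since $-\log(1-\delta)\le2\delta$, $L\ge n/(2d)$ and $\delta\le\frac1{20}$, we get
$$sK\ge\log\frac{n}{16d\delta}\ge c\log\frac n{d\delta}.\qquad∎$$

#### Proof of Theorem 1(ii) (Upper bound)

We begin with the covariance rule. Let $\mathcal E$ be the event that all marginal and pairwise frequencies in its input are within $r/3$ of their means. Hoeffding's inequality gives $\mathcal P(\mathcal E)\ge1-\delta/2$. On $\mathcal E$, all covariances are accurate to within $r$.

**Lemma 1.** *On $\mathcal E$, every kept edge is a true edge. Every true edge $u\to v$ with $u\ne\diamond$ and $\theta\eta^2p_v\ge2\tau$ is kept.*

*Proof.* Both claims are vacuous if $\tau>1$, so let $\tau\le1$. Recall that $r=\theta^2\tau^2/9$.

If $w$ is the last common node of the paths to distinct events $x$ and $v$, then $\mathbb E X_xX_v=p_xp_v/p_w$. Thus
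$$\Gamma_{xv}=\eta^2p_v\,\frac{p_x}{p_w}\,(1-p_w)\le\eta^2p_v.\tag{5}$$
So both claims concern only events with $\eta^2p_v\ge\tau/2$. Fix such a $v$, with parent $u$.

The frequency $f_v$ exceeds that of each descendant by at least $\theta\eta p_v>2r$. If $u\ne\diamond$, then $f_u$ exceeds $f_v$ by at least the same amount. Hence no descendant of $v$ is a candidate, and $u$ is a candidate unless $u=\diamond$.

If $u=\diamond$, all candidates have covariance zero with $v$, and no edge is kept. Otherwise let $x\ne u$ be a candidate. There are two cases.

- If $w=u$, then $p_x/p_u\le1-\theta$, so $\Gamma_{uv}-\Gamma_{xv}\ge\theta\eta^2p_v(1-p_u)\ge\theta^2\eta^2p_v$.
- If $w$ is an ancestor of $u$, then $\Gamma_{uv}-\Gamma_{xv}\ge\eta^2p_v(p_w-p_u)\ge\theta\eta^2p_v^2$.

Both gaps are at least $\theta^2\tau^2/4>2r$, so $u$ is the unique maximizer. Finally, $\Gamma_{uv}\ge\theta\eta^2p_v$, which gives the second claim. ∎

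We now analyze Algorithm 1 on the event $\mathcal E$ for the first half of the data. Jensen's inequality gives
$$\sigma_d\ge\Big(\sum_{j=0}^d\theta^{-j}\Big)^{-1}\ge p/2.$$
Hence $\sqrt{p\sigma_d}\le\min(\sqrt2\,\sigma_d,\,2^{-d/2})$. By taking $C$ large in the theorem, we may therefore assume that
$$r\le c_0\min(\sigma_d,1/d)\tag{6}$$
for a constant $c_0$ as small as needed.

*Estimating the error rates.* By (6) and Lemma 1, all true edges into events of depth 2 or 3 are kept. If no path of three events is kept, the true tree has depth at most 2, and step 1 returns it.

Otherwise, the path chosen in step 2 is a true path. One of the available paths ends at depth 3, so $p_z\ge\theta^3-2r/\eta\ge\theta^3/2$. When $x$ is an ancestor of $v$, equation (5) reads
$$\Gamma_{xv}=(1-\epsilon_--f_x)(f_v-\epsilon_+).$$
So the formulas of step 2 are exact when evaluated at the true frequencies and covariances. Their true denominators are at least $\eta\theta^4/2$. It follows that $|\hat\epsilon_\pm-\epsilon_\pm|=O(r)$.

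*Accuracy of the weighted averages.* Condition on the first half of the data. For each node $u$, define the statistics of step 4 using its true path, and put
$$\mu_u=\mathbb E[V_uX_u],\qquad A(v)=\mathbb E[V_uX_v],\qquad B(v,x)=\mathbb E[V_uX_v(1-X_x)].$$

Let $g$ be the parent of $u$. Using $\hat\epsilon_\pm$ changes each of at most $d$ likelihood ratios by a factor $1+O(r)$. By (6), $\frac12W^g\le V_u\le2W^g$. Hence $\mu_u\ge\frac12p_u\sigma_h\ge\frac12\theta p_g\sigma_h$, with $h=\min(\operatorname{depth}(g),d)$. Proposition 2 now gives
$$\mu_u\ge\frac{p\sigma_d}2,\qquad\mathbb EV_u\le\frac{4\mu_u}{\theta\sigma_d},\qquad\mathbb EV_u^2\le\frac{8\mu_u}\theta.\tag{7}$$
These bounds also hold for $u=\diamond$.

If $Z$ were defined with the true rates, we would have $\mathbb E[Z_v\mid X]=X_v$. Since $V_u$ involves only readings of ancestors of $u$, the factors in each statistic are independent given $X$. The statistics would then have means $\mu_u$, $A(v)$ and $B(v,x)$. Using the estimated rates changes these means by
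$$O(r)\,\mathbb EV_u=O(r/\sigma_d)\,\mu_u\le\theta^2\mu_u/20.$$

Each summand is bounded by a constant and, by (7), has second moment $O(\mu_u)$. By Bernstein's inequality, a statistic deviates from its mean by more than $\theta^2\mu_u/20$ with probability at most $2e^{-csp\sigma_d}$. There are at most $(n+1)^3$ statistics. So, with probability at least $1-\delta/2$,
$$\text{every statistic at every node }u\text{ is within }\theta^2\mu_u/10\text{ of its target.}\tag{8}$$

*Correctness of the tests.* If $x$ is an ancestor of $v$, then $B(v,x)=0$. If not, the coin entering $x$ is independent of $(V_u,X_v)$, because $x$ is not an ancestor of $u$ either. That coin fails with probability at least $\theta$, and its failure forces $X_x=0$. Thus $B(v,x)\ge\theta A(v)$.

Assume (8), so that $0.975\mu_u\le\hat\mu_u\le1.025\mu_u$. A child $v$ of $u$ has $A(v)=\theta_v\mu_u\ge\theta\mu_u$ and passes the first test of step 5.

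Any $v$ that passes the first test has $A(v)\ge\theta\mu_u/2$. For such a $v$, we have $\hat B(v,x)\le0.1\theta^2\mu_u$ if $x$ is an ancestor of $v$, and $\hat B(v,x)\ge0.4\theta^2\mu_u$ otherwise. The other two tests therefore say that $u$ is an ancestor of $v$ and that no event of $O_u$ is. This holds exactly when $v$ is a child of $u$.

By induction from $\diamond$, the algorithm uses only true paths and returns the true tree. The total failure probability is at most $\delta$, and computing the statistics takes $O(n^3s)$ operations. ∎

#### Proof of Corollary 1 (Noise threshold)

Let the $y_i$ be independent with law $Q_1$. Put
$$\xi_i=\log\frac{\theta Q_1(y_i)}{Q_0(y_i)},\qquad S_j=\xi_1+\dots+\xi_j,$$
so that $W_d=(\sum_{j=0}^de^{-S_j})^{-1}$. Its mean $\sigma_d$ is the probability that a branching process with geometric offspring laws of means $e^{\xi_i}$ survives $d$ generations. The asymptotics of such probabilities are classical [15–17]. To avoid any non-lattice hypothesis, we derive the order of magnitude directly, using cyclic shifts in the manner of Spitzer [19].

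We claim that, uniformly over the possible values $x$ of $S_d$,
$$\mathbb E[W_d\mid S_d=x]\asymp\frac{(1+|x|)\min(1,e^x)}d.\tag{9}$$

First let $x\ge0$. Extend the steps periodically and define
$$H_i=\sum_{j=i}^{i+d-1}e^{-S_j},\qquad R_i=e^{-S_i}/H_i.$$
The steps are bounded, so $W_d\asymp R_0$ and $R_i\le1-c$. They are exchangeable given $S_d$, so all $R_i$ have the same conditional mean.

If $x=0$, all $H_i$ are equal and $\sum_{i<d}R_i=1$. If $x>0$, then $H_{i+1}=H_i(1-(1-e^{-x})R_i)$ and $H_d=e^{-x}H_0$. Hence
$$x=\sum_{i=0}^{d-1}-\log\big(1-(1-e^{-x})R_i\big)\asymp(1-e^{-x})\sum_{i=0}^{d-1}R_i.$$
Since $x/(1-e^{-x})\asymp1+x$, this proves (9) for $x\ge0$.

For $x<0$, apply the same argument to the walk $S'_j=S_{d-j}-S_d$. It ends at $-x$, and its weight $W'_d$ satisfies $W_d=e^xW'_d$. This proves (9).

Next let $t\in[0,1]$ minimize $\mathbb Ee^{t\xi_1}=e^{\Phi(t)-t\ell}$, and call the minimum $\rho$. Then $\rho^d=p^{a-1}$. Tilt each step by $e^{t\xi_i}/\rho$, which makes its mean $\Phi'(t)-\ell$. Writing $\tilde{\mathbb E}$ for the tilted expectation, (9) gives
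$$\sigma_d\asymp\frac{\rho^d}d\,\tilde{\mathbb E}F(S_d),\qquad F(x)=(1+|x|)e^{-tx}\min(1,e^x).$$
There are three cases.

- If $\ell\le D_0$, then $t=0$ and $x^+\le F(x)\le1+x^+$. The drift is positive for $\ell<D_0$ and zero for $\ell=D_0$. So $\tilde{\mathbb E}F(S_d)$ has order $d$ and $\sqrt d$, respectively.
- If $\ell\ge D_1$, then $t=1$ and $x^-\le F(x)\le1+x^-$. In the same way, the order is $d$ for $\ell>D_1$ and $\sqrt d$ for $\ell=D_1$.
- If $D_0<\ell<D_1$, then $0<t<1$, the drift is zero, and $F$ decays exponentially in both directions. Here $S_d$ is a fixed multiple of a centered binomial variable. By Stirling's formula, every atom has mass $O(d^{-1/2})$ and the atom nearest 0 has mass at least $cd^{-1/2}$. The order is $d^{-1/2}$.

Thus $p\sigma_d\asymp p^ad^{-\kappa}$, and Theorem 1 gives the stated rate. We have $a<2$ because $\Phi(t)>0$ for $t>0$.

Finally, consider noise-free data. The laws under $T$ and $T'$ agree on datasets in which neither $u$ nor $v$ occurs, so
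$$1-\mathrm{TV}\ge(1-p/\theta)^s\ge e^{-2sp/\theta}.$$
The argument with $L$ copies gives the lower bound $cp^{-1}\log(n/\delta)$. For the upper bound, add artificial noise small enough that $D_0>\ell$, and apply Algorithm 1. ∎

#### Proof of Theorem 2 (Low-order counts)

For $F\subseteq G$ write $y_F=\prod_{i\in F}y_i$. Let $\varphi(y)=(y_F)_{1\le|F|\le k}\in\mathbb Z^M$, where $M\le n^k$. An algorithm of order $k$ sees the sum of $\varphi$ over the samples.

We first show that pure noise hides small changes in this sum. The use of entropy to prove near-invariance of a random walk follows [20].

**Lemma 2.** *Let $Y$ have independent coordinates with means in $[q,1-q]$, and let $N_m$ be a sum of $m\ge0$ independent copies of $\varphi(Y)$. For every $\Delta\in\mathbb Z^M$,*
$$\mathrm{TV}(N_m,N_m+\Delta)\le\|\Delta\|_\infty\,(2/q)^kM^{3/2}\sqrt{\frac{\log(m+2)}{2(m+1)}}.$$

*Proof.* Denote the left side by $[\Delta]$. This function is symmetric and subadditive on $\mathbb Z^M$. Put $\psi(y)=\mathrm{TV}(N_m+\varphi(y),N_{m+1})$, so that
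$$[\varphi(y)-\varphi(y')]\le\psi(y)+\psi(y').$$

The $m+1$ samples in $N_{m+1}$ are independent, so their mutual informations with $N_{m+1}$ sum to at most its entropy. These informations are equal, and the entropy is at most $M\log(m+2)$. By (3) and Jensen's inequality,
$$\mathbb E\psi(Y)\le\omega:=\sqrt{\frac{M\log(m+2)}{2(m+1)}}.$$

For $1\le|R|\le k$, let $y^{R,z}$ be $y$ with its coordinates in $R$ replaced by $z$. Define
$$\partial_R\varphi(y)=\sum_{z\in\{0,1\}^R}(-1)^{|R|-|z|}\varphi(y^{R,z}).$$
The positive and negative terms can be paired, and each pattern $z$ has probability at least $q^k$. Therefore
$$\mathbb E\,[\partial_R\varphi(Y)]\le\sum_z\mathbb E\psi(Y^{R,z})\le q^{-k}\omega.$$

Coordinate $U$ of $\partial_R\varphi(y)$ equals $y_{U\setminus R}$ if $U\supseteq R$, and 0 otherwise. By inclusion–exclusion, the unit vector $e_F$ satisfies, for every $y$,
$$e_F=\sum_{R\supseteq F,\ |R|\le k}(-1)^{|R\setminus F|}\,y_{R\setminus F}\,\partial_R\varphi(y).$$
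All coefficients lie in $\{0,\pm1\}$, and each $R$ contains at most $2^k$ sets $F$. Applying subadditivity and averaging over $Y$ gives $\sum_F[e_F]\le2^kMq^{-k}\omega$. The lemma follows from $[\Delta]\le\|\Delta\|_\infty\sum_F[e_F]$. ∎

Call a sample *blank* if $X_{g_1}=0$ and *deep* if $X_g=1$. Couple the datasets from $T$ and $T'$ so that they have the same blank and deep positions and agree on all samples that are not deep. Let $m$ and $H$ be the numbers of blank and deep samples.

Condition on these positions and on all non-blank samples of both datasets. The blank samples have the product form required by Lemma 2. The two count vectors are translates of $N_m$, and the translations differ by at most $H$ in each coordinate. By convexity, the total variation distance between their unconditional laws is at most
$$(2/q)^kM^{3/2}\sqrt{\log(s+2)}\;\mathbb E\frac{H}{\sqrt{2(m+1)}}.$$

Let $m'$ be binomial with parameters $s-1$ and $1-\theta$. Then $\mathbb E(m'+1)^{-1}\le1/(s(1-\theta))\le2/s$, and so
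$$\mathbb E\frac H{\sqrt{2(m+1)}}=s\theta^{d-2}\,\mathbb E\frac1{\sqrt{2(m'+1)}}\le\theta^{-2}p\sqrt s.$$
Success probability $3/4$ on both trees requires distance at least $1/2$. Squaring and using $M\le n^k$ gives the lower bound.

For the converse, run Algorithm 1 with every $V_u=1$, using the whole dataset in place of each half. This algorithm has order 2, and $\mu_u=p_u\ge p$. On $\mathcal E$, all frequencies and both estimated error rates are accurate to $O(r)$, and hence so are all statistics. Thus (8) holds once $s\ge Cp^{-2}\log(n/\delta)$, and the analysis of the tests is unchanged. ∎

#### Proof of Theorem 3 (Limit of probability raising)

A monotone algorithm fails on $T$ whenever $g$ dominates $u$ as a cause of $v$. For $x\in\{g,u\}$ we have
$$\hat{\mathcal P}(v\mid x)=\hat f_v+\frac{\hat\Gamma_{xv}}{\hat f_x},\qquad\hat{\mathcal P}(v\mid\bar x)=\hat f_v-\frac{\hat\Gamma_{xv}}{1-\hat f_x}.$$
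Since $p_x\le p/\theta^2$, we have $f_x=\epsilon_++O(p)$ and, by (5), $\Gamma_{xv}=\eta^2p+O(p^2)$. Consequently
$$\frac{\Gamma_{gv}}{f_g}-\frac{\Gamma_{uv}}{f_u}=O(p^2),\qquad\frac{\Gamma_{gv}}{1-f_g}-\frac{\Gamma_{uv}}{1-f_u}=O(p^2).\tag{10}$$

As $d\to\infty$, the readings $Y_g,Y_u,Y_v$ converge in law to independent Bernoulli$(\epsilon_+)$ variables. Under that limit, the variables
$$(Y_g-\epsilon_+)(Y_v-\epsilon_+),\qquad(Y_u-\epsilon_+)(Y_v-\epsilon_+),\qquad Y_g-Y_u$$
are uncorrelated and have positive variances, the first two equal. Also, $\hat\Gamma_{xv}$ differs from the average of $(Y_x-f_x)(Y_v-f_v)$ by $O_P(1/s)$. The central limit theorem for bounded triangular arrays gives
$$\sqrt s\,\big(\hat\Gamma_{gv}-\Gamma_{gv},\ \hat\Gamma_{uv}-\Gamma_{uv},\ \hat f_g-\hat f_u-(f_g-f_u)\big)\Rightarrow(G_1,G_2,G_3).$$
The limits are independent nondegenerate centered normal variables, and $G_1,G_2$ have the same law.

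Replacing $f_x$ by $\hat f_x$ in (10) changes each term by $O_P(p/\sqrt s)$. Since $\sqrt s\,p^2\to0$, we obtain, jointly with the limit above,
$$\sqrt s\,\big(\hat{\mathcal P}(v\mid g)-\hat{\mathcal P}(v\mid u)\big)\Rightarrow\frac{G_1-G_2}{\epsilon_+},\qquad\sqrt s\,\big(\hat{\mathcal P}(v\mid\bar u)-\hat{\mathcal P}(v\mid\bar g)\big)\Rightarrow\frac{G_1-G_2}{1-\epsilon_+}.$$

Domination holds when these two differences, $\hat\Gamma_{uv}$ and $\hat f_g-\hat f_u$ are all positive. Since $\Gamma_{uv}>0$ and $f_g>f_u$, its probability is at least
$$\mathcal P(G_1>G_2>0,\ G_3>0)-o(1)=\tfrac1{16}-o(1).$$
Both $\Gamma_{uv}$ and $f_g-f_u$ have order $p$. If $sp^2\to\infty$, their estimates are positive with probability tending to 1, and the probability of domination tends to $\mathcal P(G_1>G_2)=\frac12$.

Suppose no bound $s\ge cp^{-4}$ held. Then there would be a sequence of monotone algorithms with error probability at most $\frac1{20}$ and $sp^4\to0$. Along it $d\to\infty$, and Theorem 1(i) forces $s\to\infty$. This contradicts the bound $\frac1{16}-o(1)$.

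For the converse, note that $\hat\Gamma_{xv}=\hat f_x(\hat{\mathcal P}(v\mid x)-\hat f_v)$. If $g$ dominates $u$, both factors are positive and larger for $g$, and $g$ is a candidate whenever $u$ is. So the covariance rule is monotone. By Lemma 1, it recovers the whole tree on $\mathcal E$ once $2\tau\le\theta\eta^2p$, which holds for $s\ge Cp^{-4}\log(n/\delta)$. ∎
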